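# Best and Worst Augmentations, Censored Markov Chains, and Pivoting in the GTH Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1996, Zhao and Liu proved that, among all ways of augmenting a finite corner of an infinite transition matrix, censoring gives the least $\ell_1$ error in the stationary distribution. This error is $2t$, where $t$ is the stationary mass left out. In 2026, Bu and Zhao treated the augmentation as the initial elimination step of the GTH algorithm, and approximated the censored matrix in order to approach this optimum. We ask how much the initial step can matter when one is free to number the states.

In the first part, we consider any irreducible positive recurrent discrete-time chain on a countably infinite state space. We construct a numbering for which, along a subsequence of truncation sizes, the error of *every* augmentation is at most $(1+o(1))\log(1/t)$ times that of the censored chain on the same set. If the orders of the finite moments of the return time have a finite supremum $\alpha$, the factor is at most $\alpha+o(1)$. The numbering comes from GTH elimination with a pivot test.

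In the second part, we show that the constants $1$ and $\alpha$ cannot be lowered and that the subsequence cannot be avoided. We also determine the positive recurrent chains of $M/G/1$ type for which all irreducible last-block-column augmentations converge, and we answer a question of Infanger, Glynn and Liu in the negative.

## 1 Introduction

The stationary distribution of an infinite-state Markov chain is usually computed from a finite matrix. One numbers the states, keeps a north-west corner of the transition matrix, and augments the corner to a stochastic matrix. The algorithm of Grassmann, Taksar and Heyman [7] then solves the finite problem stably. Two choices are made along the way: the numbering and the augmentation.

Most of the literature concerns the second choice. Wolf [17] proved that augmenting a fixed column always gives convergence, while other augmentations may fail. Gibson and Seneta [4, 5] proved convergence of all augmentations for several classes of matrices, including upper-Hessenberg and monotone ones. Further convergence conditions are due to Seneta [13] and Heyman [8]. Error bounds for particular schemes, based on drift conditions, can be found in Tweedie [15], Masuyama [11], Infanger and Glynn [9], and Glynn and Zheng [6]. Zhao and Liu [18] showed that the censored chain is a best augmentation. Bu and Zhao [1] constructed an approximation to it, the RA-CM, for chains of $M/G/1$ type. In their numerical example, it improves on the natural last-block-column augmentation by less than one per cent.

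This suggests the question studied here: *if the states are numbered well, how much better than an arbitrary augmentation can the censored chain be?*

The closest earlier work is that of Infanger, Glynn and Liu [10]. They proved that all augmentations converge on the sublevel sets of a function $g\ge0$ satisfying $Pg\le g-\phi+b$, where $b$ is a constant and $\phi\ge0$ has finite sublevel sets. Their proof uses tightness and gives no comparison with the censored chain. We obtain such a comparison, with sharp constants, assuming only irreducibility and positive recurrence.

Our contributions fall into two parts.

**1.** The first part (Sections 2–4) gives the general results:

- **(a)** Upper and lower bounds on the error of the worst augmentation (Theorem 2.1). They yield a necessary and sufficient condition, involving only the corners, for all augmentations to converge.
- **(b)** A pivot test for GTH elimination. It prunes any sequence of finite sets increasing to the state space so that all augmentations converge, without a Lyapunov function or knowledge of the stationary distribution (Corollary 3.1).
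- **(c)** The main result (Theorem 4.1). For a suitable numbering, and along a subsequence, the worst error exceeds the best by a factor of at most $(1+o(1))\log(1/t)$, and of at most $\alpha+o(1)$.

**2.** The second part (Sections 5–7) shows the limits of these results and applies them:

- **(d)** Sharpness of both constants, and the need for a subsequence (Theorem 5.1).
- **(e)** A necessary and sufficient condition for convergence of all irreducible last-block-column augmentations (LBCA) of a positive recurrent chain of $M/G/1$ type (Theorem 6.1). The condition can fail, so the convergence theorem in Section 6 of [1] needs it as an additional hypothesis.
- **(f)** An example showing that sublevel sets of a function satisfying only Foster's condition do not ensure convergence. This was left open in [10, Remark 5].

Section 2 studies the worst augmentation, Section 3 introduces the pivot test, and Section 4 makes the comparison with the censored chain. Sharpness is proved in Section 5, and chains of $M/G/1$ type are treated in Section 6. Section 7 contains two examples, and Section 8 some closing comments.

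## 2 Augmented Markov chains

Throughout, $\{X_n\}$ is an irreducible positive recurrent discrete-time Markov chain on a countably infinite set $S$, with transition matrix $P$ and stationary distribution $\pi$. Logarithms are natural.

For a finite non-empty set $E\subset S$, let $T_E$ be the restriction of $P$ to $E\times E$. An *augmentation* is a stochastic matrix $\widetilde P\ge T_E$ on $E$. Distributions on $E$ are extended by zero to $S$. Put
$$
t(E)=\pi(S\setminus E),\qquad W(E)=\sup\|\widetilde\pi-\pi\|_1,\qquad \rho(E)=\frac{W(E)}{2t(E)},
$$
where the supremum is over all stationary distributions $\widetilde\pi$ of all augmentations.

Every distribution on $E$ is at distance at least $2t(E)$ from $\pi$. The censored chain has stationary distribution $\pi(\cdot\mid E)$, which attains this value [18]. Thus $\rho(E)$ is the ratio of the worst error to the best.

Fix a state $o$, and let
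$$
\tau=\min\{n\ge1:X_n=o\},\qquad m=\mathbb E_o\tau=1/\pi(o).
$$
The expected number of visits to $x$ in a cycle from $o$ is $m\pi(x)$. A *truncation set* is a finite set containing $o$. For any set $E\ni o$ and any $x\in S$, define $\sigma_E=\min\{n\ge1:X_n\notin E\}$ and
$$
p_E(x)=\mathbb P_x(\tau<\sigma_E),\qquad u_E(x)=\mathbb E_x(\tau\wedge\sigma_E),\qquad q(E)=1-p_E(o).
$$
The quantity $q(E)$ is the probability that a cycle leaves $E$. Hence
$$
0<q(E)\le m\,t(E)\qquad\text{whenever }E\ne S. \tag{2.1}
$$
A cycle visits finitely many states, so $E_n\uparrow E$ implies $q(E_n)\downarrow q(E)$.

**Definition 2.1 (Restart time).** For a truncation set $E$, let
$$
c(E)=\max_{y\in E\setminus\{o\}}\frac{u_E(y)}{p_E(y)}\in[0,\infty],\qquad \kappa(E)=\pi(o)\,q(E)\,c(E),
$$
with $c(\{o\})=0$. For $0\le\lambda<\infty$, we call $E$ *$\lambda$-safe* if $c(E)\le\lambda$.

The ratio $u_E(y)/p_E(y)$ is the mean time needed to reach $o$ from $y$ when every exit from $E$ is sent back to $y$. Both $q(E)$ and $c(E)$ are determined by $T_E$.

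The next lemma is well known; see Courtois and Semal [2]. Let $Z=(I-T_E)^{-1}$, and let $v_y$ be row $y$ of $Z$, normalized to sum to one.

**Lemma 2.1 (Extreme augmentations).** *For a probability vector $\nu$ on $E$, the augmentation $T_E+(\mathbf 1-T_E\mathbf 1)\nu$ has the unique stationary distribution $\nu Z/(\nu Z\mathbf 1)$. Moreover, $W(E)=\max_{y\in E}\|v_y-\pi\|_1$.*

**Proof.** If $\widetilde\pi$ is stationary for an augmentation $T_E+A$, then $\widetilde\pi=(\widetilde\pi A)Z$. Thus $\widetilde\pi$ is a convex combination of the $v_y$. If $A=(\mathbf 1-T_E\mathbf 1)\nu$, then $\widetilde\pi A$ is a multiple of $\nu$, which gives the first assertion. In particular, augmenting column $y$ gives $v_y$. Convexity of the norm gives the second assertion. ∎

A strictly positive $\nu$ gives an irreducible augmentation. Therefore $W(E)$ is unchanged if only irreducible augmentations are allowed.

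**Lemma 2.2 (Time lost by truncation).** *If $E$ is $\lambda$-safe, then*
$$
m-u_E(o)\le m\,t(E)+\lambda q(E).
$$

**Proof.** Put $V(o)=0$, $V=\lambda$ outside $E$, and
$$
V(y)=u_E(y)+\lambda(1-p_E(y)),\qquad y\in E\setminus\{o\}.
$$
Since $E$ is $\lambda$-safe, $0\le V\le\lambda$. Conditioning on the first step gives $PV=V-1$ on $E\setminus\{o\}$, while $PV\le\lambda=V$ outside $E$. Summing these inequalities along the chain, we get
$$
\mathbb E_x\sum_{n<\tau}\mathbf 1\{X_n\in E\}\le V(x)=\lambda,\qquad x\notin E.
$$
Now $m-u_E(o)$ is the expected number of times $n$ with $\sigma_E\le n<\tau$, starting from $o$. The times spent outside $E$ contribute $m\,t(E)$. By the strong Markov property at $\sigma_E$, the others contribute at most $\lambda q(E)$. ∎

**Theorem 2.1 (Error of the worst augmentation).** *Let $E$ be a truncation set. If $c(E)=\infty$, then $W(E)\ge2\pi(o)$. Otherwise,*
$$
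\frac{\pi(o)\,\kappa(E)}{1+\kappa(E)}\ \le\ W(E)\ \le\ 2t(E)+2\kappa(E). \tag{2.2}
$$

**Proof.** We drop $E$ from the notation. If $p(y)=0$ for some $y\in E\setminus\{o\}$, then $v_y(o)=0$, so $W\ge2\pi(o)$. Assume now that $c<\infty$.

For $y\in E$, let
$$
K_y(x)=\mathbb E_y\sum_{n<\tau\wedge\sigma}\mathbf 1\{X_n=x\}.
$$
This measure has mass $u(y)$, and $K_y(o)=\mathbf 1\{y=o\}$. The strong Markov property gives $Z(y,\cdot)=K_y+p(y)Z(o,\cdot)$, and in particular $qZ(o,\cdot)=K_o$. Consequently,
$$
v_o=\frac{K_o}{u(o)},\qquad v_y=\frac{K_o+qK_y/p(y)}{u(o)+q\,u(y)/p(y)}\quad(y\ne o). \tag{2.3}
$$

*Upper bound.* We may assume $t+\kappa<1$. Put $a=u(o)/m$, so that $a\ge1-t-\kappa$ by Lemma 2.2. For every $y\in E$, we have $v_y\ge K_o/(u(o)+qc)$ and $\pi\ge K_o/m$. Therefore
$$
1-\tfrac12\|v_y-\pi\|_1=\sum_x\min\{v_y(x),\pi(x)\}\ge\min\Big\{a,\frac a{a+\kappa}\Big\}.
$$
Since $a/(a+\kappa)\ge(1-t-\kappa)/(1-t)$, the minimum is at least $1-t-\kappa$. Now apply Lemma 2.1.

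*Lower bound.* We may assume $E\ne\{o\}$. Let $y$ attain the maximum that defines $c$. By (2.3),
$$
v_o(o)-v_y(o)=\frac{qc}{u(o)\,(u(o)+qc)}\ge\frac{qc}{m(m+qc)}=\frac{\pi(o)\kappa}{1+\kappa}.
$$
Both $v_o(o)$ and $v_y(o)$ lie within $W/2$ of $\pi(o)$, which completes the proof. ∎

**Corollary 2.1 (Convergence of all augmentations).** *Let $E_N$ be truncation sets with $t(E_N)\to0$. Then $W(E_N)\to0$ if and only if $q(E_N)\,c(E_N)\to0$.*

## 3 GTH algorithm with a pivot test

Theorem 2.1 leads us to look for $\lambda$-safe sets that are as large as possible. We build them one state at a time.

For a truncation set $E$, let
$$
a_E(x,z)=\mathbb P_x(\sigma_E<\tau,\ X_{\sigma_E}=z),\qquad x\in S,\ z\notin E.
$$
Take $y\notin E$ and put $E'=E\cup\{y\}$. Since $o$ is accessible from $y$, we have $a_E(y,y)<1$. With $R(x)=a_E(x,y)/(1-a_E(y,y))$, decomposition at the successive visits to $y$ gives
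$$
\begin{aligned}
a_{E'}(x,z)&=a_E(x,z)+R(x)\,a_E(y,z),\\
p_{E'}(x)&=p_E(x)+R(x)\,p_E(y),\\
u_{E'}(x)&=u_E(x)+R(x)\,u_E(y).
\end{aligned}\tag{3.1}
$$
The first two lines are the GTH step that eliminates $y$ from the chain censored on $\{o\}\cup(S\setminus E)$. The third line records the elapsed time. For $E=\{o\}$, the values are $a_E(x,z)=P(x,z)$, $p_E(x)=P(x,o)$ and $u_E(x)=1$.

**Elimination with threshold $\lambda$:** Given a truncation set $F$, start from a $\lambda$-safe set $E\subseteq F$, for example $\{o\}$. While some $y\in F\setminus E$ passes the test
$$
u_E(y)\le\lambda\,p_E(y), \tag{3.2}
$$
add one such $y$ to $E$ and update by (3.1).

Started from $\{o\}$, the procedure uses only the entries of $T_F$ and takes $O(|F|^3)$ arithmetic operations.

**Proposition 3.1 (Largest safe subset).** *Every set produced by the procedure is $\lambda$-safe. The final set, denoted by $F_\lambda$, contains every $\lambda$-safe subset of $F$. It also minimizes $u_D(o)+\lambda q(D)$ over all truncation sets $D\subseteq F$.*

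**Proof.** Put $w_E=\lambda p_E-u_E$. A truncation set $E$ is $\lambda$-safe exactly when $w_E\ge0$ on $E\setminus\{o\}$, and (3.2) says that $w_E(y)\ge0$. By (3.1),
$$
w_{E'}=w_E+R\,w_E(y)\ge w_E.
$$
Hence each step preserves safety.

Let $E^*$ be the final set, so that $w_{E^*}<0$ on $F\setminus E^*$. Define $\psi(o)=\lambda$, $\psi=w_{E^*}$ on $E^*\setminus\{o\}$, and $\psi=0$ elsewhere. Then $0\le\psi\le\lambda$, and conditioning on the first step gives $w_{E^*}=P\psi-1$ on $S$. In particular, $\psi\ge P\psi-1$ on $F\setminus\{o\}$.

Let $D\subseteq F$ be a truncation set and put $\theta=\tau\wedge\sigma_D$. For $1\le n<\theta$, we have $X_n\in F\setminus\{o\}$. Thus $\psi(X_{n\wedge\theta})-(n\wedge\theta)$, $n\ge1$, is a supermartingale. Since $\psi$ is bounded and $\theta$ is integrable,
$$
w_{E^*}(x)=\mathbb E_x[\psi(X_1)-1]\ge\mathbb E_x[\psi(X_\theta)-\theta]\ge w_D(x),\qquad x\in S.
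$$
If $D$ is $\lambda$-safe, a state $y\in D\setminus E^*$ would satisfy $0\le w_D(y)\le w_{E^*}(y)<0$. Hence $D\subseteq E^*$. Finally, $w_D(o)=\lambda-u_D(o)-\lambda q(D)$, so taking $x=o$ proves the last assertion. ∎

It follows that $F_\lambda$ does not depend on the starting set or on the choices made, and that it increases with both $F$ and $\lambda$. The next inequality connects exit probabilities, which govern the worst augmentation, with the tail mass, which governs the best.

**Proposition 3.2 (Integrated exit probability).** *For a truncation set $F$ and $0\le\lambda\le\Lambda<\infty$,*
$$
\int_\lambda^\Lambda q(F_s)\,ds\le m\,t(F_\lambda)+\Lambda\,q(F). \tag{3.3}
$$

**Proof.** Let $h(s)=\min_D\{u_D(o)+s\,q(D)\}$, where $D$ ranges over the truncation sets contained in $F$. This function is concave and piecewise linear. By Proposition 3.1, the line belonging to $D=F_s$ lies above $h$ and touches it at $s$. Hence $h'(s)=q(F_s)$ for all but finitely many $s>0$, and the integral equals $h(\Lambda)-h(\lambda)$.

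The choice $D=F$ gives $h(\Lambda)\le m+\Lambda q(F)$. Lemma 2.2, applied to $F_\lambda$, gives $h(\lambda)\ge m-m\,t(F_\lambda)$. ∎

**Corollary 3.1 (Pruning a given corner).** *For every truncation set $F$ and every $\lambda>0$,*
$$
W(F_\lambda)\le6\,t(F_{\lambda/2})+4\pi(o)\,\lambda\,q(F).
$$
*If $F$ runs through truncation sets increasing to $S$ and $\lambda=q(F)^{-1/2}$, then $W(F_\lambda)\to0$.*

**Proof.** Inequality (3.3) on $[\lambda/2,\lambda]$ gives $\frac\lambda2q(F_\lambda)\le m\,t(F_{\lambda/2})+\lambda q(F)$. Insert this in (2.2), using $c(F_\lambda)\le\lambda$ and $t(F_\lambda)\le t(F_{\lambda/2})$.

As $F\uparrow S$, we have $q(F)\to0$, so $\lambda\to\infty$ and $\lambda q(F)\to0$. Every state $x$ lies in a truncation set with finite restart time, namely the set of states on a path from $x$ to $o$. Hence $x$ eventually belongs to $F_{\lambda/2}$, and $t(F_{\lambda/2})\to0$. ∎

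**Remark 3.1.** The optimal stopping ideas in this section come from the theory of the Gittins index. The threshold at which a state is first accepted corresponds to its *grade* in the sense of Dumitriu, Tetali and Winkler [3]. Sonin [14] computes such indices by state elimination, and differentiation of the value with respect to the threshold goes back to Whittle [16]. What we add is the link with truncation errors through (2.2) and (3.3).

## 4 Comparison with the censored Markov chain

Define the *moment index* of the return time by
$$
\alpha=\sup\{\gamma>0:\mathbb E_o\tau^\gamma<\infty\}\in[1,\infty].
$$
Let $S_\lambda$ be the union of all $\lambda$-safe sets; it may be infinite. By Proposition 3.1, $F_\lambda\uparrow S_\lambda$ as $F\uparrow S$. The proof of Corollary 3.1 shows that $S_\lambda\uparrow S$ as $\lambda\to\infty$. Write
$$
t_\lambda=\pi(S\setminus S_\lambda),\qquad f(\lambda)=\pi(o)\,q(S_\lambda),\qquad H(\lambda)=\int_\lambda^\infty f(s)\,ds.
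$$
The function $f$ is nonincreasing, and $t_\lambda\to0$.

**Lemma 4.1 (Properties of the limiting sets).** *For $\lambda>0$ and integers $k\ge1$,*
$$
\max\{f(\lambda),H(\lambda)\}\le t_\lambda,\qquad \lambda f(\lambda)\le2H(\lambda/2), \tag{4.1}
$$
$$
\mathbb P_o\big(\tau>1+k\lceil2\lambda\rceil\big)\le mf(\lambda)+2^{-k}. \tag{4.2}
$$
*In particular, $\lambda f(\lambda)\to0$ as $\lambda\to\infty$.*

**Proof.** The bound $f(\lambda)\le t_\lambda$ follows from (2.1), and is trivial if $S_\lambda=S$. In (3.3), use $q(S_s)\le q(F_s)$, let $F\uparrow S$, and then let $\Lambda\to\infty$. This gives $H(\lambda)\le t_\lambda$. The remaining bound in (4.1) follows from monotonicity of $f$.

If $E$ is $\lambda$-safe, then $u_E(y)\le\lambda$ for $y\in E\setminus\{o\}$. For these $y$, Markov's inequality gives $\mathbb P_y(\tau\wedge\sigma_E>\lceil2\lambda\rceil)\le1/2$. By the Markov property,
$$
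\mathbb P_o\big(\tau\wedge\sigma_E>1+k\lceil2\lambda\rceil\big)\le2^{-k}.
$$
The left side of (4.2) is therefore at most $q(E)+2^{-k}$. Take $E=F_\lambda$ and let $F\uparrow S$. ∎

**Lemma 4.2 (Good thresholds).** *Suppose that $S_\lambda\ne S$ for every $\lambda$. Then*
$$
\liminf_{\lambda\to\infty}\frac{\lambda f(\lambda)}{t_\lambda\log(1/t_\lambda)}\le1,\qquad \liminf_{\lambda\to\infty}\frac{\lambda f(\lambda)}{t_\lambda}\le\alpha-1.
$$

**Proof.** By (2.1), $f$ and $H$ are positive. The function $H$ is Lipschitz, with $H'=-f$ almost everywhere.

*First inequality.* If it fails, there is $C>1$ such that $\lambda f(\lambda)\ge Ct_\lambda\log(1/t_\lambda)$ for all large $\lambda$. The function $x\log(1/x)$ increases on $(0,1/e)$. By (4.1), for all large $\lambda$,
$$
\lambda f\ge CH\log(1/H)\qquad\text{and}\qquad\lambda\ge C\log(1/f). \tag{4.3}
$$
Put $\varphi=\log(1/H)$. The first inequality in (4.3) says that $\varphi'\ge C\varphi/\lambda$ almost everywhere. Hence $\varphi(\lambda)\ge b\lambda^C$ for some $b>0$ and all large $\lambda$. Since $f(\lambda)\le H(\lambda-1)$, we get
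$$
\log(1/f(\lambda))\ge b(\lambda-1)^C.
$$
As $C>1$, this contradicts the second inequality in (4.3).

*Second inequality.* If it fails, then $\alpha<\infty$, and there is $\beta>\alpha-1$ such that $\lambda f(\lambda)\ge\beta t_\lambda\ge\beta H(\lambda)$ for all large $\lambda$. Integration gives $H(\lambda)=O(\lambda^{-\beta})$, so $f(\lambda)=O(\lambda^{-\beta-1})$ by (4.1).

Apply (4.2) with $k=\lceil(\log n)^2\rceil$ and $\lambda=n/(4k)$. For large $n$, we have $1+k\lceil2\lambda\rceil\le n$, and hence
$$
\mathbb P_o(\tau>n)=O\big(n^{-\beta-1}(\log n)^{2\beta+2}\big).
$$
This implies $\alpha\ge\beta+1$, a contradiction. ∎

We can now prove the main result.

**Theorem 4.1 (Worst augmentation versus censoring).** *Let $P$ be irreducible and positive recurrent on a countably infinite state space. The states can be numbered $x_0=o,x_1,x_2,\ldots$ so that the sets $E_N=\{x_0,\ldots,x_N\}$ satisfy $W(E_N)\to0$ and*
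$$
\liminf_{N\to\infty}\frac{\rho(E_N)}{\log(1/t(E_N))}\le1,\qquad\liminf_{N\to\infty}\rho(E_N)\le\alpha. \tag{4.4}
$$

**Proof.** *Step 1 (adding one state at a time).* Let $D\subseteq D'$ be $\lambda$-safe sets. Run the procedure of Section 3 with $F=D'$, starting from $D$. By Proposition 3.1, it ends at $D'$ and passes only through $\lambda$-safe sets.

*Step 2 (the case $S_\lambda=S$ for some $\lambda$).* Choose $\lambda$-safe sets increasing from $\{o\}$ to $S$, and join them by Step 1. Every $E_N$ is then $\lambda$-safe, so (2.1) and (2.2) give $\rho(E_N)\le1+\lambda$. Moreover, $f(\lambda)=0$, so (4.2) gives $\alpha=\infty$. All assertions follow.

*Step 3 (construction in the remaining case).* Now $f>0$. Choose $1\le\lambda_1<\lambda_2<\cdots\to\infty$ with $\lambda_{k+1}\le2\lambda_k$, containing subsequences that realize the two lower limits in Lemma 4.2. Such a sequence is obtained by merging those subsequences with the powers of $2$.

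Put $D_0=\{o\}$. Choose truncation sets $F^{(k)}\uparrow S$ growing so quickly that the sets $D_k=(F^{(k)})_{\lambda_k}$ satisfy
$$
\pi(o)\,q(D_k)\le(1+1/k)f(\lambda_k).
$$
The sets $D_k$ increase, and their union is $S$ by the argument in Corollary 3.1. Join $D_k$ to $D_{k+1}$ by Step 1 with threshold $\lambda_{k+1}$. This defines the numbering.

*Step 4 (estimates).* If $D_k\subseteq E_N\subseteq D_{k+1}$ with $k\ge1$, then
$$
\kappa(E_N)\le\lambda_{k+1}\pi(o)\,q(D_k)\le4\lambda_kf(\lambda_k).
$$
The right side tends to zero, so $W(E_N)\to0$ by (2.2).

For the sets $D_k$ themselves, (2.2) gives
$$
\rho(D_k)\le1+(1+1/k)\frac{\lambda_kf(\lambda_k)}{t(D_k)}.
$$
Here $t_{\lambda_k}\le t(D_k)\to0$. Lemma 4.2 and the monotonicity of $x\log(1/x)$ near zero now give both inequalities in (4.4). ∎

**Remark 4.1.** The new content of the theorem is (4.4). The convergence assertion alone can be deduced from [10, Theorem 1 and Remark 2]. To do so, choose a $\pi$-integrable $\phi\ge0$ with finite sublevel sets, put $g(o)=0$ and $g(x)=\mathbb E_x\sum_{n<\tau}\phi(X_n)$ for $x\ne o$, and number the states by increasing $g$.

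**Remark 4.2.** The theorem also holds in block-form, for any block size $r$, if the boundary level may be smaller. One subsequence serves for both bounds in (4.4), because the second implies the first when $\alpha<\infty$ and is void otherwise. Infinitely many of its sets have the same size modulo $r$. Choose the size of level $0$ accordingly, and group the remaining states in consecutive blocks of $r$.

## 5 Sharpness of the bounds

The second part begins by showing that neither constant in (4.4) can be lowered. We also show that no universal function of the best error bounds the worst error at all large truncation sizes.

**Theorem 5.1 (Sharpness).**

**(i)** *There is a positive recurrent birth-and-death chain such that, for every sequence of finite sets with $t(E_N)\to0$,*
$$
\liminf_{N\to\infty}\frac{\rho(E_N)}{\log(1/t(E_N))}\ge1.
$$

**(ii)** *For each $\alpha\in(1,\infty)$, there is a scalar chain of $M/G/1$ type with moment index $\alpha$ such that $\liminf\rho(E_N)\ge\alpha$ for every such sequence.*

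**(iii)** *Let $\omega:(0,1]\to[0,\infty)$ be nondecreasing, with $\omega(0+)=0$. There is a positive recurrent scalar chain of $M/G/1$ type such that, for every numbering, the initial segments satisfy $W(E_N)>\omega(t(E_N))$ for infinitely many $N$.*

For $\alpha=1$, sharpness is automatic because $\rho\ge1$.

**Proof.** All three chains are irreducible on $\{0,1,\ldots\}$ and move down by at most one step. Take $o=0$. A finite set with $t(E)<\pi(0)$ contains $0$. If it is not an interval, then $c(E)=\infty$ and $W(E)\ge2\pi(0)$. It is therefore enough to consider $E=\{0,\ldots,N\}$.

For (i) and (ii), we use the first-column augmentation. Put $\delta=m\pi-K_0\ge0$, let $d=\delta(S)=m-u_E(0)$, and let $I=\{0,\ldots,\lfloor\sqrt N\rfloor\}$. By (2.3),
$$
\tfrac12W(E)\ge v_0(I)-\pi(I)=\frac{d\,\pi(I)-\delta(I)}{m-d}.
$$
Consequently, as $N\to\infty$,
$$
\delta(I)=o(d)\quad\Longrightarrow\quad\rho(E)\ge(1-o(1))\frac d{m\,t(E)}. \tag{5.1}
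$$

*(i)* Put $\ell_k=\log(k+3)$. For $k\ge0$, let
$$
P(k,k+1)=\tfrac12(1-1/\ell_k),\qquad P(k+1,k)=\tfrac12,
$$
and place the remaining mass on the diagonal. The chain is reversible with $\pi(k+1)=(1-1/\ell_k)\pi(k)$. This sequence is summable, and $\log(1/\pi(N))\sim N/\log N$. Direct calculation gives
$$
\ell_k\pi(k)-\ell_{k+1}\pi(k+1)\sim\pi(k),\qquad\frac{\ell_{k+1}}{\pi(k+1)}-\frac{\ell_k}{\pi(k)}\sim\frac1{\pi(k+1)}.
$$
Summing these relations, we obtain
$$
t(E)\sim\ell_N\pi(N),\qquad s_k:=\sum_{j=1}^k\frac1{\pi(j)}\sim\frac{\ell_k}{\pi(k)}.
$$
In particular, $t(E)\log(1/t(E))\sim N\pi(N)$.

For $1\le k\le N$, reversing paths gives $K_0(k)=m\pi(k)p_E(k)$, and the gambler's ruin formula gives $p_E(k)=1-s_k/s_{N+1}$. Hence
$$
\delta(k)=m\pi(k)s_k/s_{N+1},\qquad0\le k\le N.
$$
Since $\sum_{k\le n}\pi(k)s_k\sim n\log n$, we have $\delta(I)=o(\delta(E))$ and
$$
d\ge\delta(E)\sim mN\pi(N)\sim m\,t(E)\log(1/t(E)).
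$$
Now apply (5.1).

*(ii)* Let $P(k,k-1)=1$ for $k\ge1$, and choose row $0$ so that $\sum_{j\ge k}P(0,j)=(k+1)^{-\alpha}$ for $k\ge0$. The return time is one plus the first jump, so the moment index is $\alpha$. Also $m\pi(k)=(k+1)^{-\alpha}$. Thus
$$
q(E)=(N+2)^{-\alpha},\qquad m\,t(E)\sim\frac{N^{1-\alpha}}{\alpha-1}.
$$
We have $\delta(0)=0$ and $\delta(k)=q(E)$ for $1\le k\le N$. Therefore $d=Nq(E)+m\,t(E)\sim\alpha m\,t(E)$ and $\delta(I)=o(d)$. Again apply (5.1).

*(iii)* Put $a_1=1/2$. Recursively choose integers $2\le k_1<k_2<\cdots$ with $\omega(3a_j/k_j)<a_j/9$, and put $a_{j+1}=a_j/k_j$. Let $P(k,k-1)=1$ for $k\ge1$ and $P(0,k_j)=a_{j+1}$, and give the rest of row $0$ to $P(0,0)$. Then $m=1+\sum_ja_j\le2$.

For $E=\{0,\ldots,k_j-1\}$,
$$
t(E)\le m\,t(E)=\sum_{i\ge j}a_{i+1}(k_i-k_j+1)\le a_{j+1}+\sum_{i>j}a_i\le3a_{j+1}.
$$
Also $q(E)\ge a_{j+1}$ and $c(E)=k_j-1\ge k_j/2$, so $\kappa(E)\ge a_j/4$. The lower bound in (2.2) gives $W(E)\ge a_j/9>\omega(t(E))$.

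In any numbering, for large $j$, the first $k_j$ states either form this interval or form a set with $W\ge2\pi(0)\ge1>\omega(t)$. This proves (iii). ∎

## 6 Last-block-column augmentations for chains of $M/G/1$ type

We now keep the given levels and ask when any renumbering is needed for convergence. As in [1], let
$$
P=\begin{pmatrix}B_0&B_1&B_2&\cdots\\A_{-1}&A_0&A_1&\cdots\\&A_{-1}&A_0&\cdots\\&&\ddots&\ddots\end{pmatrix} \tag{6.1}
$$
have $r\times r$ blocks. Write $L_n$ for level $n$ and $L_{\le N}$ for the union of levels $0,\ldots,N$, and take $o\in L_0$. An LBCA is an augmentation on $L_{\le N}$ that adds mass only to the columns of $L_N$.

**Theorem 6.1 (Convergence for the given levels).** *Let $P$ in (6.1) be irreducible and positive recurrent. The following are equivalent:*

**(i)** *$W(L_{\le N})\to0$.*

**(ii)** *The stationary distributions of every sequence of irreducible LBCAs converge to $\pi$ in $\ell_1$.*

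**(iii)** *For every $n\ge1$, from every state of $L_n$, the chain has positive probability of reaching $L_0$ without going above level $n$.*

*If (iii) fails, there are irreducible LBCAs whose errors tend to $2$.*

**Proof.** Clearly (i) implies (ii).

*Failure of (iii).* Suppose that (iii) fails at $(n,i)$, and let $N\ge n$. By homogeneity of the blocks, $y=(N,i)$ cannot reach level $N-n$ within $L_{\le N}$. Hence $v_y$ vanishes on $L_{\le N-n}$, and
$$
\|v_y-\pi\|_1\ge2\pi(L_{\le N-n})\to2.
$$
In Lemma 2.1, take $\nu$ positive on $L_N$ and zero elsewhere. The resulting LBCA is irreducible. Indeed, every state leads to a deficient row of the corner, and hence to all of $L_N$. Conversely, any path of $P$ from $L_{N+1}$ to a state of $L_{\le N}$ makes its last entrance to $L_{\le N}$ through $L_N$.

As $\nu$ tends to the point mass at $y$, the stationary distribution tends to $v_y$. A suitable choice of $\nu$ for each $N$ therefore gives errors tending to $2$. In particular, (ii) implies (iii).

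*(iii) implies (i).* Put $E=L_{\le N}$. Let $\zeta$ be the hitting time of $L_0$, and let $b=\max_i\mathbb E_{(1,i)}\zeta<\infty$. From level $n$, the descent to $L_0$ consists of stages $j=0,\ldots,n-1$. Stage $j$ runs from the first visit to level $n-j$ until the first visit to level $n-j-1$. Each stage has conditional mean at most $b$, so $\max_{y\in E}u_E(y)=O(N)$.

If stage $j$ goes above level $n$, it lasts more than $j$ steps. Given the past, this has probability at most
$$
\eta_j=\max_i\mathbb P_{(1,i)}(\zeta>j),\qquad\text{where }\sum_{j\ge0}\eta_j\le rb.
$$
Choose $J\ge1$ with $\sum_{j\ge J}\eta_j\le1/2$. By homogeneity and by (iii) for the finitely many states in levels $1,\ldots,J$, the first $\min(n,J)$ stages stay at or below level $n$ with probability at least some $\varepsilon>0$. This $\varepsilon$ does not depend on the starting state. The entire descent then stays at or below level $n$ with probability at least $\varepsilon/2$.

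For large $N$, we also have $p_E\ge1/2$ on $L_0$. Hence $p_E\ge\varepsilon/4$ on $E$, and $c(E)=O(N)$. Finally, a cycle that leaves $E$ lasts more than $N$ steps, so
$$
Nq(E)\le N\,\mathbb P_o(\tau>N)\to0.
$$
Corollary 2.1 gives (i). ∎

**Remark 6.1.** For $r=1$, condition (iii) always holds, in agreement with the upper-Hessenberg result of [4]. Masuyama [12, Section 2.3] used the same kind of obstruction in a counterexample for general upper block-Hessenberg chains. Theorem 6.1 shows that it is the only obstruction for chains of $M/G/1$ type. Irreducibility of $\sum_kA_k$ is not required.

## 7 Two examples

### 7.1 A chain with two phases

In (6.1), take
$$
A_1=B_1=\begin{pmatrix}1/3&2/3\\0&0\end{pmatrix},\qquad A_{-1}=B_0=\begin{pmatrix}0&0\\1/3&2/3\end{pmatrix},
$$
and let all other blocks be zero. This is a reflected random walk whose phase announces the next step. It is irreducible, with $\pi_n=2^{-n-1}(1/3,\,2/3)$. Phase $1$ must move up, so condition (iii) of Theorem 6.1 fails.

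Only row $(N,1)$ of the corner is deficient. Give it mass $1-\varepsilon$ at $(N,1)$ and mass $\varepsilon$ at $(N,2)$, where $0<\varepsilon<1$. This is an irreducible LBCA. The balance equations show that it has an invariant measure equal to $2^{-N}/(9\varepsilon)$ at $(N,1)$, and equal to $\pi$ at all other states of $L_{\le N}$.

For $\varepsilon=2/3$, we obtain the natural LBCA, which here coincides with the censored chain. For $\varepsilon=4^{-N}$, the stationary probability of $(N,1)$ tends to one. Thus [1, Theorem 6.1], which is stated for arbitrary irreducible LBCAs, does not hold without a further hypothesis. With $F=L_{\le N}$, the test (3.2) rejects $(N,1)$ at every threshold.

### 7.2 Sublevel sets under Foster's condition

Remark 5 of [10] asks whether all augmentations converge on the sublevel sets of $g\ge0$ when these sets are finite and one assumes only $Pg\le g-1$ outside a finite set. The answer is no.

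On $\{0,1,\ldots\}$, put
$$
g(0)=0,\qquad g(2k-1)=2^{k+1}-1,\qquad g(2k)=2^{k+1}\quad(k\ge1).
$$
Let $P(0,1)=1$ and
$$
P(x,x+1)=1-P(x,0)=\frac{g(x)-1}{g(x+1)},\qquad x\ge1.
$$
Then $Pg=g-1$ away from $0$ and $Pg(0)=3$. The chain is irreducible, and it is positive recurrent by Foster's criterion.

For odd $N$, consider $E=\{g\le g(N)\}=\{0,\ldots,N\}$. We have $u_E(N)=1$, $p_E(N)=2/g(N+1)$, and
$$
q(E)=\frac3{g(N+1)}\prod_{x=1}^N\Big(1-\frac1{g(x)}\Big).
$$
Since $\sum_{x\ge1}1/g(x)<\infty$, the quantity $q(E)u_E(N)/p_E(N)$ is bounded below by a constant $b>0$. By (2.3), the last-column augmentation satisfies
$$
v_N(0)\le\frac1{u_E(0)+b}\longrightarrow\frac1{m+b}<\pi(0)
$$
along odd $N$. Its stationary distributions therefore do not converge to $\pi$.

## 8 Concluding words

With a poor numbering, the initial step of the GTH algorithm can decide whether the approximations converge at all. With the numbering of Theorem 4.1, every initial step gives convergence. Along a subsequence, censoring then gains at most a factor $(1+o(1))\log(1/t)$ over any other augmentation, and at most $\alpha+o(1)$ when the moment index is finite. The same limits apply to any approximation of the censored matrix that is itself an augmentation, including the RA-CM.

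As in [1, 18], augmentations are compared on the same truncation set. We make no claim that our sets are the smallest ones with a given tail mass. We also do not know whether every irreducible positive recurrent chain can be numbered so that the last-column augmentation is within a constant factor of the censored chain along a subsequence.
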